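# The price of antisymmetry in kernel-based learning of preference relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise kernel methods usually treat symmetric labels ("same person") and antisymmetric labels ("better than") in parallel. We show that antisymmetry, unlike symmetry, limits the margin by itself. Let the training pairs form a graph with vector chromatic number $\chi_v$, and let the kernel be built from features of the individual objects and suitably normalized. Then no choice of antisymmetric labels, features, and kernel has margin larger than $\pi/\ln\chi_v$, and the constant $\pi$ is optimal. In particular, when all pairs of $N$ objects are compared, the best achievable margin has order $1/\ln N$, and no preference relation improves on a total order by more than a factor $2+o(1)$. For tensor product kernels, including the Gaussian kernel, the bound strengthens to $O((\ln\chi_v)^{-3/2})$, and this exponent is also optimal. Both extremal examples come from repeated rock–paper–scissors. We extend the analysis to support vector regression and to transductive support vector machines.

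## 1. Introduction

When a learning machine classifies ordered pairs of objects, one often knows how the label behaves if the two objects are exchanged. It is unchanged in pairwise classification (Brunner et al., 2012), and it changes sign in the learning of preferences. In (Gnecco, 2016), both constraints are imposed on Support Vector Machines (SVMs) through the choice of the kernel. That work also considers transductive SVMs, whose labels are optimization variables, and shows that a label-switching algorithm can keep them antisymmetric. Its Remark 1 discusses whether features of the individual objects can replace group features, which describe the pair.

Together, these topics suggest a question. Suppose that the learner may choose all the labels, all the individual features, and the kernel. *How large a margin can it obtain if the labels have to be antisymmetric?* For symmetric labels the answer is simple, since every equivalence relation can be given margin $1/2$. For antisymmetric labels, one has to bound the margin of all orientations of the training graph at once, in any dimension.

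**Contributions.** Let $\rho(\mathcal G)$ be the smallest inverse margin obtainable on a training graph $\mathcal G$. We prove that

$$\frac1\pi\ln\chi_v(\mathcal G)\le\rho(\mathcal G)\le\frac2\pi\ln\chi(\mathcal G)+1,$$

where $\chi_v$ and $\chi$ are the vector chromatic number and the chromatic number. We construct graphs showing that $1/\pi$ cannot be increased. For tensor product kernels, we prove a lower bound of order $(\ln\chi_v)^{3/2}$, with a matching family of graphs. We also show that such kernels can achieve a constant margin on a family of graphs exactly when its chromatic numbers are bounded. For regression on complete graphs, we determine the smallest norm up to an additive constant. For classification on complete graphs, we determine its order but leave a factor 2 open.

**Related works.** The closest results concern one specific relation, the total order. Its optimal margin is $(1+o(1))\pi/(2\ln N)$ (Forster et al., 2003); see also (Srinivasan and Yehudayoff, 2023). These proofs use matrices tailored to the order. For an arbitrary tournament, the best argument we know from earlier work compares margins with mistake bounds, as in (Ben-David et al., 2002). Applied to a tree of balanced pivots, it gives an inverse margin of order only $\sqrt{\ln N}$. Margins of fixed sign matrices are related to factorization norms in (Linial et al., 2007), and representations of tournaments are studied through their dimension in (Rajkumar et al., 2021). Antisymmetric kernels can be universal (Waegeman et al., 2012), but universality does not control the norm. To our knowledge, the minimization over all antisymmetric labels has not been studied.

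Our lower bounds follow the linear programming method for spherical codes (Delsarte et al., 1977), with an extremal function due to Logan (1983). The Fourier representation of a total order used for the upper bound is classical (Mathias, 1993; Forster et al., 2003).

**Organization of the paper.** Sections 2 and 3 formulate the problem and describe the kernels. Section 4 states the main results, Section 5 extends them, and Section 6 lists open questions. Proofs are collected in the Appendix.

## 2. Antisymmetric labels on a graph

Let $\mathcal G$ be a simple graph with at least one edge, on a set $V$ of $N$ objects. The training set $I$ contains both orders $(a,b)$ and $(b,a)$ of each edge. Following (Gnecco, 2016), a pair has feature vector

$$\underline X_{ab}=(\underline x_a,\underline x_{ab},\underline{\tilde x}_{ab},\underline x_b).$$

Here $\underline x_a,\underline x_b$ are individual features, while $\underline x_{ab}=\underline x_{ba}$ and $\underline{\tilde x}_{ab}=-\underline{\tilde x}_{ba}$ are group features. A pairwise kernel has the form $K_{ab,cd}=\langle\underline\phi(\underline X_{ab}),\underline\phi(\underline X_{cd})\rangle$. It is *order-invariant* if $K_{ab,cd}=K_{ba,dc}$.

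Unless stated otherwise, the labels satisfy $y_{ab}=-y_{ba}\in\{-1,1\}$. For a weight vector $\underline w$, write $g_{ab}:=\langle\underline w,\underline\phi(\underline X_{ab})\rangle$. The soft margin SVM problem is

$$\text{minimize }\ \frac12\|\underline w\|^2+C\sum_{(a,b)\in I}\xi_{ab}\qquad\text{s.t. }\ y_{ab}(g_{ab}+\gamma)\ge1-\xi_{ab},\quad \xi_{ab}\ge0.\tag{1}$$

We say that $(\underline w,\gamma)$ *separates* the labels, with margin $1/\|\underline w\|$, if it is feasible with all $\xi_{ab}=0$. Adding the constraints for $(a,b)$ and $(b,a)$ eliminates the bias:

$$A_{ab}:=\frac{g_{ab}-g_{ba}}2\quad\text{satisfies}\quad |A_{ab}|\ge1-\frac{\xi_{ab}+\xi_{ba}}2 .\tag{2}$$

**Remark 1** Some restriction on the group features is necessary, since the choice $\tilde x_{ab}=y_{ab}$ gives margin 1 with the linear kernel. The next section specifies what it means for a kernel to be built from the individual objects.

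## 3. Preliminaries: decomposable kernels and vector colorings

We write $\preceq$ for the positive semi-definite (PSD) order. We call $K$ *decomposable with radius $R$* if, as matrices indexed by $I$,

$$(K_{ab,cd})\preceq\Big(\sum_j\mu_j\,k_j(a,c)\,k'_j(b,d)\Big),\qquad\mu_j\ge0,\quad\sum_j\mu_j\le R^2.\tag{3}$$

The sum is finite, and $k_j,k'_j$ are Hermitian PSD matrices indexed by $V$, with diagonal entries at most 1.

We call the features *additive* if $\underline X_{ab}=\underline r_a+\underline r'_b$ for some vectors $\underline r_a,\underline r'_b$. This holds without group features. It also holds for the group features $\underline x_a+\underline x_b$ and $\underline x_b-\underline x_a$ used in the experiments of (Gnecco, 2016). In the following examples, the radius depends neither on $N$ nor on the dimension.

(a) A *tensor kernel* $K_{ab,cd}=k(a,c)k(b,d)$, with $k$ real, PSD, and $k(a,a)\le1$, has radius 1. The Gaussian kernel is a tensor kernel for both choices of features just mentioned.

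(b) A continuous *translation-invariant kernel* $k(\underline X_{ab}-\underline X_{cd})$ on additive features has radius $\sqrt{k(\underline0)}$. Indeed, Bochner's theorem expresses it as a mixture of the products $e^{i\langle\underline\theta,\underline r_a-\underline r_c\rangle}e^{i\langle\underline\theta,\underline r'_b-\underline r'_d\rangle}$, and Carathéodory's theorem makes the mixture finite.

(c) The *linear kernel* on additive features with $\|\underline r_a\|,\|\underline r'_b\|\le r$ has radius $2r$, because it is dominated by $2\langle\underline r_a,\underline r_c\rangle+2\langle\underline r'_b,\underline r'_d\rangle$.

(d) Squared radii add under sums of kernels and multiply under products, so polynomial kernels are included. The balanced and skew-balanced parts $\frac12(K_{ab,cd}\pm K_{ba,cd})$ of an order-invariant kernel are dominated by it, so they inherit its radius.

The *price of antisymmetry* of $\mathcal G$ is

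$$\rho(\mathcal G):=\inf R\|\underline w\|.$$

The infimum is over all features, all decomposable kernels with their radii, all antisymmetric labels, and all separating $(\underline w,\gamma)$. We denote by $\rho_\otimes(\mathcal G)$ the infimum of $\|\underline w\|$ when only tensor kernels are allowed.

Two constructions will provide upper bounds. First, let $\beta_j>0$ and $\Lambda=\sum_j\beta_j$, and take $\underline{\tilde x}_{ab}=\underline x_b-\underline x_a$. The kernel

$$K_{ab,cd}=\frac1\Lambda\sum_j\beta_j\cos\langle\underline\theta_j,\underline{\tilde x}_{ab}-\underline{\tilde x}_{cd}\rangle$$

is order-invariant and has radius 1. Its feature map consists of the sines and cosines of $\langle\underline\theta_j,\underline{\tilde x}_{ab}\rangle$, multiplied by $\sqrt{\beta_j/\Lambda}$. Hence it realizes

$$g_{ab}=\sum_j\beta_j\sin\langle\underline\theta_j,\underline{\tilde x}_{ab}\rangle\quad\text{with}\quad\|\underline w\|=\Lambda.\tag{4}$$

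Second, assign angles $\theta_{a,1},\dots,\theta_{a,d}$ to each object, and set $p_a=d^{-1/2}(\cos\theta_{a,j},\sin\theta_{a,j})_{j\le d}$. For $\beta>0$, the tensor kernel with $k(a,c)=\langle p_a,p_c\rangle$ realizes

$$g_{ab}=\beta\sum_{j=1}^d\sin(\theta_{b,j}-\theta_{a,j})\quad\text{with}\quad\|\underline w\|=\sqrt2\,\beta d^{3/2},\tag{5}$$

using $2d$ nonzero weights equal to $\pm\beta d$.

**Remark 2** Formula (4) also holds with cosines. Given an equivalence relation, let $x_a\in\{1,\dots,q\}$ be the class of $a$. Then $\frac2q\sum_{j=1}^q\cos(2\pi j\tilde x_{ab}/q)-1$ equals $1$ on equivalent pairs and $-1$ on the others. These symmetric labels are therefore separated with $R\|\underline w\|=2$, for every $N$ and $q$.

Finally, the *vector chromatic number* $\chi_v(\mathcal G)$ (Karger et al., 1998) is the least $\kappa$ for which some real PSD matrix $Z$ satisfies

$$Z_{aa}\le\kappa-1\quad(a\in V),\qquad Z_{ab}\le-1\quad((a,b)\in I).\tag{6}$$

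It lies between the clique number and the chromatic number $\chi(\mathcal G)$. Suppose that $B$ is symmetric, entrywise nonnegative, and supported on $I$, with $B+\lambda\,\mathrm{Id}\succeq0$ for some $\lambda>0$. The inequality $\langle B+\lambda\,\mathrm{Id},Z\rangle\ge0$ gives the weighted Hoffman bound

$$\chi_v(\mathcal G)\ge1+\frac{1}{\lambda N}\sum_{a,b}B_{ab}.\tag{7}$$

## 4. Bounds on the margin under the antisymmetry constraint

### 4.1 Use of decomposable kernels

The first lemma represents the antisymmetric part of a decision function as the imaginary part of a Gram matrix indexed by the objects.

**Lemma 1** *Let $K$ be decomposable with radius $R$. For every $\underline w$, there is a Hermitian PSD matrix $G$, indexed by $V$, such that $G_{aa}\le R\|\underline w\|$ for all $a$ and $\operatorname{Im}G_{ab}=A_{ab}$ on $I$.*

The second lemma turns such a matrix into a candidate for (6). It uses Logan's function

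$$h(y):=\frac12\int_0^\pi\cos(ty)\sin t\,dt=\frac{\cos^2(\pi y/2)}{1-y^2},\tag{8}$$

which satisfies $h(0)=1$, $h(\pm1)=0$, and $h(y)\le0$ for $|y|\ge1$.

**Lemma 2** *Let $G=S+iA$ be Hermitian PSD, with $S$ and $A$ real. For $0\le t\le s$, the matrix with entries $e^{sS_{ab}}\cos(tA_{ab})-1$ is PSD. So is the matrix with entries $e^{\pi S_{ab}}h(A_{ab})-1$.*

To show that nothing is lost in this step, we need a stable form of Logan's theorem that the frequency $\pi$ in (8) cannot be lowered.

**Lemma 3** *For every $s\in(0,\pi)$, there is $\eta\in(0,1/2]$ with the following property. If a probability measure $\nu$ on $[0,\infty)$ satisfies $\int\cos(ty)\,d\nu(t)\le0$ for all $y\in[1+\eta,1/\eta]$, then $\nu((s,\infty))\ge\eta$.*

We can now state the main result.

**Theorem 1**

(a) *Every graph $\mathcal G$ satisfies*

$$\frac1\pi\ln\chi_v(\mathcal G)\le\rho(\mathcal G)\le\frac2\pi\ln\chi(\mathcal G)+1.$$

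(b) *There are graphs $\mathcal G_n$ with $\chi_v(\mathcal G_n)\to\infty$ and $\rho(\mathcal G_n)/\ln\chi_v(\mathcal G_n)\to1/\pi$.*

*The upper bounds in both parts are achieved by order-invariant, translation-invariant kernels.*

In part (b), the objects are sequences of moves in rock–paper–scissors. Two sequences are compared when one wins sufficiently more rounds than the other.

**Remark 3** For the complete graph, part (a) gives $\frac1\pi\ln N\le\rho\le\frac2\pi\ln N+1$. The proof of the lower bound needs only a factorization $g_{ab}=\langle u_a,v_b\rangle$. Thus every tournament on $N$ vertices has margin complexity at least $\frac1\pi\ln N$ in the sense of (Linial et al., 2007), whatever its diagonal entries.

**Remark 4** The obstruction also occurs in sparse training sets. For a non-bipartite $\Delta$-regular Ramanujan graph, (7) gives $\chi_v\ge\sqrt\Delta/2$, while $\chi\le\Delta+1$. Hence $\rho=\Theta(\ln\Delta)$, although such graphs can have arbitrarily large girth (Lubotzky et al., 1988).

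### 4.2 Use of tensor and Gaussian kernels

For tensor kernels the price has a different order, even though the individual features may have any dimension.

**Theorem 2**

(a) *Every graph satisfies $\rho_\otimes(\mathcal G)\ge\big(\frac18\ln\chi_v(\mathcal G)\big)^{3/2}$.*

(b) *There are graphs with arbitrarily large $\chi_v$ for which $\rho_\otimes\le7(\ln\chi_v)^{3/2}$.*

(c) *Every graph satisfies $\chi\le(1+10\rho_\otimes)^{16\rho_\otimes^2}$ and $\rho_\otimes=O((\ln\chi)^{5/2})$. In particular, $\rho_\otimes$ is bounded on a family of graphs if and only if $\chi$ is.*

*If only the Gaussian kernel on individual features is allowed, the same statements hold with the upper bounds on $\rho_\otimes$ multiplied by $e$.*

On complete graphs, the Gaussian kernel therefore loses a factor of order at least $\sqrt{\ln N}$ in margin against the best translation-invariant kernel.

## 5. Extensions

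### 5.1 Extension to support vector regression

An $\varepsilon$-insensitive tube bounds the decision function from both sides. This allows a single cosine to replace $h$.

**Theorem 3** *Let $K$ be decomposable with radius $R$, and let $0\le\varepsilon\le1/2$. If $|g_{ab}+\gamma-y_{ab}|\le\varepsilon$ on $I$, then*

$$R\|\underline w\|\ge(1-\varepsilon)\frac2\pi\ln\chi_v(\mathcal G).$$

*For suitable labels, features, and kernel, these constraints can be met with $R\|\underline w\|\le(1-\varepsilon)\big(\frac2\pi\ln\chi(\mathcal G)+1\big)$.*

On the complete graph, a total order is thus the cheapest preference relation to fit, up to an additive constant. The case $\varepsilon=0$ is related to the minimum trace norm of tournament matrices, studied in (Deng et al., 2018).

### 5.2 Extension to soft margins and transductive SVMs

In the transductive problem of (Gnecco, 2016, Section 7.2), antisymmetric labels are prescribed on a set $I_L\subseteq I$ closed under reversal. Problem (1) is then minimized over the remaining labels as well, with no antisymmetry or class balance constraint.

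**Theorem 4** *Let $K$ be decomposable with radius $R$.*

(a) *Let $-\lambda$ be the least adjacency eigenvalue of $\mathcal G$. Every feasible point of (1) with antisymmetric labels satisfies*

$$\sum_{(a,b)\in I}\xi_{ab}\ge\frac2\pi\Big((|I|+\lambda N)e^{-\pi R\|\underline w\|}-\lambda N\Big).$$

(b) *If $\mathcal G$ is complete, every such point has objective value at least*

$$\min\Big\{\frac{\ln^2(N/2)}{2\pi^2R^2},\ \frac{2CN}\pi\Big\}.$$

*When this exceeds $C|I_L|$, no optimal solution of the transductive problem has antisymmetric labels.*

Consequently, for fixed $R$, $C$, and $|I_L|$, a label-switching run that preserves antisymmetry misses the global optimum on every data set with all pairs of sufficiently many objects.

## 6. Conclusions

With kernels built from individual objects, antisymmetry forces an inverse margin of at least $\frac1\pi\ln\chi_v$. With tensor kernels, it forces one of order at least $(\ln\chi_v)^{3/2}$. The constant in the first bound and the exponent in the second are optimal over all graphs. No analogous obstruction exists for symmetric labels, and escaping it requires group features that are not additive.

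Three questions remain open. For complete graphs, we do not know whether the leading constant of $\rho$ is $2/\pi$, as it is for regression. For the same graphs, we place the exponent of $\rho_\otimes$ only between $3/2$ and $5/2$. For general graphs, we do not know whether $\rho$ is bounded above by a function of $\chi_v$.

## Appendix: Proofs

**Proof of Lemma 1.** In (3), write $k_j(a,c)=p_j(a)^*p_j(c)$ and $k'_j(b,d)=q_j(b)^*q_j(d)$, with complex vectors of norm at most 1. Let $\Psi_{ab}=\bigoplus_j\sqrt{\mu_j}\,p_j(a)\otimes q_j(b)$. For complex coefficients $c_{ab}$ indexed by $I$,

$$\Big|\sum c_{ab}g_{ab}\Big|^2\le\|\underline w\|^2\,c^*Kc\le\|\underline w\|^2\Big\|\sum c_{ab}\Psi_{ab}\Big\|^2 .$$

Hence $\Psi_{ab}\mapsto g_{ab}$ extends to a linear functional of norm at most $\|\underline w\|$. That is, there are matrices $W_j$ with

$$g_{ab}=\sum_j\sqrt{\mu_j}\,p_j(a)^{T}W_jq_j(b),\qquad\sum_j\|W_j\|_F^2\le\|\underline w\|^2.\tag{9}$$

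Discard the terms with $W_j=0$, and set

$$u_a=\bigoplus_j\mu_j^{1/4}\|W_j\|_F^{1/2}\,\overline{p_j(a)},\qquad v_b=\bigoplus_j\mu_j^{1/4}\|W_j\|_F^{-1/2}\,W_jq_j(b).$$

Their squared norms are at most $\sum_j\sqrt{\mu_j}\|W_j\|_F\le R\|\underline w\|$, and $g_{ab}=u_a^*v_b$. Since $g_{ab}$ is real, we may list real and imaginary parts as separate coordinates. We can thus assume that $u_a,v_b$ are real, with the same norms and with $g_{ab}=\langle u_a,v_b\rangle$.

Now put $z_a=(u_a+iv_a)/\sqrt2$ and $G_{ab}=z_a^*z_b$. Then $G_{aa}\le R\|\underline w\|$, and $\operatorname{Im}G_{ab}=\frac12(\langle u_a,v_b\rangle-\langle u_b,v_a\rangle)=A_{ab}$ on $I$. ∎

**Proof of Lemma 2.** The matrix

$$sS+itA=\frac{s+t}2\,G+\frac{s-t}2\,\overline G$$

is PSD. By the Schur product theorem, so are its entrywise powers. Summing the exponential series without its constant term shows that $(e^{sS_{ab}+itA_{ab}}-1)$ is PSD, and taking real parts proves the first claim. For the second, set $s=\pi$ and integrate against the probability density $\frac12\sin t$ on $[0,\pi]$. ∎

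**Proof of Lemma 3.** We use the following theorem (Logan, 1983; see also Gorbachev et al., 2019, Problem A). If $\nu$ is a probability measure on $[0,1]$ and $\int\cos(tx)\,d\nu(t)\le0$ for all $x>x_0$, then $x_0\ge\pi$.

Suppose that the lemma fails for some $s<\pi$, and choose a counterexample $\nu_n$ for each $\eta=1/n$, $n\ge2$. Since $\nu_n((s,\infty))<1/n$, a subsequence converges weakly to a probability measure $\nu$ on $[0,s]$. The cosine transform of $\nu$ is nonpositive on $(1,\infty)$. Rescaling $\nu$ to $[0,1]$ and applying Logan's theorem gives $s\ge\pi$, a contradiction. ∎

**Proof of Theorem 1.** (a) Let $(\underline w,\gamma)$ be separating, and take $G=S+iA$ from Lemma 1. By Lemma 2, the matrix $Z_{ab}=e^{\pi S_{ab}}h(A_{ab})-1$ is PSD. Its diagonal entries are at most $e^{\pi R\|\underline w\|}-1$. By (2) and (8), its entries on $I$ are at most $-1$. Thus $\chi_v\le e^{\pi R\|\underline w\|}$.

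For the upper bound, let $q=\chi(\mathcal G)$ and $\theta_j=(2j-1)\pi/q$. For integers $|x|<q$, we claim that

$$\operatorname{sgn}(x)=\frac1q\sum_{j=1}^q\cot\frac{\theta_j}2\,\sin(\theta_jx)=\frac2q\sum_{j=1}^{\lfloor q/2\rfloor}\cot\frac{\theta_j}2\,\sin(\theta_jx).\tag{10}$$

The second equality pairs $j$ with $q+1-j$. For the first, the middle expression is odd in $x$, and its increment from $x$ to $x+1$ is $\frac1q\sum_j(\cos\theta_jx+\cos\theta_j(x+1))$. This equals 1 for $x=0$ and vanishes for $1\le x\le q-2$, proving the claim.

The coefficients in the last expression of (10) are positive. Using $\cot u\le1/u$ and $\sum_{j=1}^m\frac1{2j-1}\le1+\frac12\ln m$, we bound their sum by

$$\Lambda\le\frac4\pi\Big(1+\frac12\ln\frac q2\Big)\le\frac2\pi\ln q+1.$$

Let $x_a\in\{1,\dots,q\}$ be a proper coloring, set $y_{ab}=\operatorname{sgn}(x_b-x_a)$, and apply (4).

(b) Fix $s\in(0,\pi)$ and $\delta>0$, and take $\eta$ from Lemma 3. Put $r_k=\eta^{-2}(1+\delta)^k$. Choose an integer $L$ so large that $r_L-r_{L-1}\ge r_0$, set $M=r_L$, and choose an integer $d\ge8M^2e^{\pi M}/\eta^2$.

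*The graph.* Let $V=\mathbb Z_3^d$ and $\omega=e^{2\pi i/3}$, and define

$$\psi(x)=\frac Md\sum_{j=1}^d\operatorname{Im}\omega^{x_j}.$$

Join $a$ and $b$ when $|\psi(b-a)|\ge1$, with label $\operatorname{sgn}\psi(b-a)$. There are edges because $M\ge4$. Formula (4), with features in $\{0,1,2\}^d$, gives $\rho\le M$. By part (a), $\kappa:=\chi_v\le e^{\pi M}$. We now bound $\kappa$ from below.

*A polynomial associated with a vector coloring.* Let $Z$ satisfy (6), and define

$$u(x)=\frac12+3^{-d}\sum_aZ_{a,a+x}=\sum_{\ell\in\mathbb Z_3^d}c_\ell\,\omega^{\ell\cdot x}.$$

Since $Z$ is PSD, all $c_\ell\ge0$ and $c_0\ge1/2$. Moreover, $u\le\kappa-1/2$ everywhere, and $u(x)\le-1/2$ whenever $|\psi(x)|\ge1$.

For $\zeta$ in the triangle $T$ with vertices $1,\omega,\bar\omega$, draw $x_1,\dots,x_d$ independently with $\mathbb E\,\omega^{x_j}=\zeta$. Let $n_1(\ell)$ and $n_2(\ell)$ count the coordinates of $\ell$ equal to 1 and 2. Then

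$$F(\zeta):=\mathbb E\,u(x)=\sum_\ell c_\ell\,\zeta^{n_1(\ell)}\bar\zeta^{\,n_2(\ell)}$$

is real. The variable $\psi(x)$ has mean $M\operatorname{Im}\zeta$ and variance at most $M^2/d$. By Chebyshev's inequality,

$$F(\zeta)\le-\frac12+\kappa\,\frac{4M^2}{\eta^2d}\le0\qquad\text{if }\zeta\in T\text{ and }M\operatorname{Im}\zeta\ge1+\frac\eta2.\tag{11}$$

*Growth along the real axis.* Fix $r=r_k$ with $k<L$. For $y\in[1+\eta,1/\eta]$, let $\zeta=(r/M)e^{iy/r}$. Since $y/r\le\eta$, this point is in the first quadrant. It belongs to $T$ because

$$\operatorname{Re}\zeta+\sqrt3\operatorname{Im}\zeta\le\frac{r+\sqrt3/\eta}M\le\frac{r+r_0}M\le1.$$

Also, $M\operatorname{Im}\zeta\ge y-y^3/(6r^2)\ge1+\eta/2$. Hence (11) gives

$$\sum_\ell c_\ell\,(r/M)^{n_1+n_2}\cos\frac{(n_1-n_2)y}r\le0\qquad\text{for all }y\in[1+\eta,1/\eta].$$

The weights $c_\ell(r/M)^{n_1+n_2}$ are nonnegative and sum to $F(r/M)\ge1/2$. By Lemma 3, at least a fraction $\eta$ of this sum comes from indices with $|n_1-n_2|>sr$. These indices have degree $n_1+n_2>sr$, so

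$$F(r_{k+1}/M)\ge\eta\,(1+\delta)^{sr_k}F(r_k/M).$$

Multiply these inequalities for $k<L$. Since $F(1)=u(0)<\kappa$ and $\sum_{k<L}r_k=(M-r_0)/\delta$, we obtain

$$\ln\kappa\ge s\,\frac{\ln(1+\delta)}\delta\,(M-r_0)-L\ln\frac1\eta-\ln2 .$$

As $L\to\infty$, one has $L/M\to0$. Thus $\liminf(\ln\kappa)/M\ge s\ln(1+\delta)/\delta$, which can be made arbitrarily close to $\pi$. Together with $\frac1\pi\ln\kappa\le\rho\le M$, a diagonal choice of $s,\delta,L$ proves the claim. ∎

**Proof of Theorem 2.** (a) Let $(\underline w,\gamma)$ be separating, and put $H=\|\underline w\|$. Write $k(a,c)=\langle p_a,p_c\rangle$, with $p_a\in\mathbb R^D$, $\|p_a\|\le1$, and $D$ even. As in (9), after taking the skew-symmetric part, $A_{ab}=p_a^TWp_b$ for a real skew-symmetric $W$ with $\|W\|_F\le H$. Use this formula to define $A$ on all of $V\times V$. Then $|A_{ab}|\le H$, so (2) implies $H\ge1$.

Choose orthonormal coordinates in which $W$ is block diagonal, with blocks $\sigma_{2j}\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Here $\sigma_{2j-1}=\sigma_{2j}\ge0$ and $\sum_{l=1}^D\sigma_l^2\le H^2$. Define $z_{a,l}=\sqrt{\sigma_l}\,p_{a,l}$. The complex vectors $(z_{a,2j-1}+iz_{a,2j})_j$ have Gram matrix $\langle z_a,z_b\rangle+iA_{ab}$.

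Put $P_{ab}=e^{-\pi\|z_a-z_b\|^2/2}$. By Lemma 2 and a diagonal rescaling, $(P_{ab}\cos(tA_{ab}))$ is PSD for $0\le t\le\pi$. Hence $Q_{ab}:=P_{ab}h(A_{ab})$ is PSD, has unit diagonal, and is nonpositive on $I$.

*A lower bound for $Q$ on probability vectors.* For a probability vector $m$ on $V$, set $\varphi(t)=\sum_{a,b}m_am_bP_{ab}\cos(tA_{ab})$. This function is nonnegative on $[0,\pi]$ and at least $\varphi(0)/2$ on $[0,1/H]$. Therefore

$$m^TQm=\frac12\int_0^\pi\varphi(t)\sin t\,dt\ge\frac{\varphi(0)}4\Big(1-\cos\frac1H\Big)\ge\frac{\varphi(0)}{10H^2}.\tag{12}$$

To bound $\varphi(0)$, let $v_l=\sum_am_az_{a,l}^2$ and $\tau_l=1+2\pi v_l$. In $L^2(\mathbb R^D)$, consider

$$f_1(x)=\sum_am_ae^{-\pi\|x-z_a\|^2},\qquad f_2(x)=e^{-\pi\sum_lx_l^2/\tau_l}.$$

Gaussian integration gives $\|f_1\|^2=2^{-D/2}\varphi(0)$ and $\|f_2\|^2=\prod_l\sqrt{\tau_l/2}$. Combined with Jensen's inequality, it also gives

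$$\langle f_1,f_2\rangle\ge\prod_l\sqrt{\frac{\tau_l}{1+\tau_l}}\;e^{-\pi v_l/(1+\tau_l)}.$$

By the Cauchy–Schwarz inequality,

$$\varphi(0)\ge\prod_l\frac{\sqrt{\tau_l}}{1+\pi v_l}\,e^{-\pi v_l/(1+\pi v_l)}\ge\prod_l(1+\pi v_l)^{-2}.$$

Now $\ln(1+x)\le\min\{x,\sqrt x\}\le x^{2/3}$ for $x\ge0$, and Hölder's inequality gives

$$\sum_lv_l^{2/3}\le\Big(\sum_l\sigma_l^2\Big)^{1/3}\Big(\sum_am_a\|p_a\|^2\Big)^{2/3}\le H^{2/3}.$$

Thus $\varphi(0)\ge e^{-5H^{2/3}}$. Since $\ln(10H^2)\le3H^{2/3}$, formula (12) yields $m^TQm\ge e^{-8H^{2/3}}$.

*The vector coloring.* Write $Q_{ab}=\langle e_a,e_b\rangle$, and let $c$ be the point of least norm in the convex hull of the $e_a$. Then $\|c\|^2\ge e^{-8H^{2/3}}$, and $\hat c=c/\|c\|$ satisfies $\langle\hat c,e_a\rangle\ge\|c\|$ for all $a$. The vectors $e_a/\langle\hat c,e_a\rangle-\hat c$ have Gram matrix

$$Z_{ab}=\frac{Q_{ab}}{\langle\hat c,e_a\rangle\langle\hat c,e_b\rangle}-1,$$

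which satisfies (6) with $\kappa=e^{8H^{2/3}}$.

(b) On $V=\mathbb Z_3^d$, define the integer score

$$A_{ab}=\frac2{\sqrt3}\sum_{j=1}^d\sin\frac{2\pi(b_j-a_j)}3.$$

Join $a$ and $b$ when $A_{ab}\ne0$, with label $\operatorname{sgn}A_{ab}$. By (5), $\rho_\otimes\le\sqrt{8/3}\,d^{3/2}$.

The Hermitian matrix $(e^{i\pi A_{ab}/3})$ is the $d$-th Kronecker power of a $3\times3$ circulant with row sums 2 and eigenvalues $2,2,-1$. Hence $B_{ab}=1-\cos(\pi A_{ab}/3)$ has row sums $3^d-2^d$ and satisfies $B+2^d\,\mathrm{Id}\succeq0$. It is nonnegative and supported on the edges, so (7) gives $\chi_v\ge(3/2)^d$. Finally, $\sqrt{8/3}\,(\ln\frac32)^{-3/2}<7$.

(c) Keep the notation of part (a). On an edge, skew-symmetry gives

$$1\le|p_a^TW(p_b-p_a)|\le\|W(p_b-p_a)\|.$$

Let $\Pi$ project onto the coordinates with $\sigma_l>1/4$, of which there are at most $16H^2$. The other coordinates of $W(p_b-p_a)$ have norm at most $1/2$, so $\|\Pi Wp_b-\Pi Wp_a\|\ge1/2$. The points $\Pi Wp_a$ lie in a ball of radius $H$. By volume comparison, this ball has a $1/5$-net of size at most $(1+10H)^{16H^2}$. Assigning each object to a nearest net point is a proper coloring.

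For the other bound, we sample the frequencies in (10), as with random Fourier features (Rahimi and Recht, 2007). Draw $d=\lceil8\Lambda^2\ln(2q)\rceil$ independent frequencies $\vartheta_j$, with probabilities proportional to their coefficients. For each $x\in\{1,\dots,q-1\}$, Hoeffding's inequality gives

$$\Pr\Big(\frac\Lambda d\sum_j\sin(\vartheta_jx)<\frac12\Big)\le e^{-d/(8\Lambda^2)}\le\frac1{2q}.$$

Some draw avoids all these events. Apply (5) with $\beta=2\Lambda/d$ and $\theta_{a,j}=\vartheta_jx_a$, where $x_a$ is a proper coloring. The resulting norm is $2\Lambda\sqrt{2d}=O((\ln q)^{5/2})$.

It remains to treat the Gaussian kernel of width $\sigma$. It is a tensor kernel, so the lower bounds apply. For the upper bounds, take $\underline x_a=\sigma p_a$, with $p_a$ the unit vectors in (5). Then $k(a,c)=e^{-1}e^{\langle p_a,p_c\rangle}$ has a feature map containing $e^{-1/2}p_a$ as a direct summand. The pairwise feature map therefore contains $e^{-1}p_a\otimes p_b$, and realizes (5) with the norm multiplied by $e$. ∎

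**Proof of Theorem 3.** The constraints for $(a,b)$ and $(b,a)$ give $|A_{ab}-y_{ab}|\le\varepsilon$. For $t=\pi/(2(1-\varepsilon))$, it follows that $t|A_{ab}|\in[\pi/2,3\pi/2]$ on $I$. By Lemmas 1 and 2, the matrix $e^{tS_{ab}}\cos(tA_{ab})-1$ satisfies (6) with $\kappa=e^{tR\|\underline w\|}$. For the upper bound, multiply the function in (10) by $1-\varepsilon$. ∎

**Proof of Theorem 4.** (a) Formula (8) gives $|h'|\le\frac12\int_0^\pi t\sin t\,dt=\pi/2$. Hence $h(y)\le\frac\pi2\max\{1-|y|,0\}$. By (2), $h(A_{ab})\le\frac\pi4(\xi_{ab}+\xi_{ba})$ on $I$.

Let $B$ be the adjacency matrix, and take $G=S+iA$ from Lemma 1. The inner product of $B+\lambda\,\mathrm{Id}$ with the second matrix of Lemma 2 is nonnegative. Since $S_{ab}\le R\|\underline w\|$, we obtain

$$|I|+\lambda N\le\sum_{(a,b)\in I}e^{\pi S_{ab}}h(A_{ab})+\lambda\sum_ae^{\pi S_{aa}}\le e^{\pi R\|\underline w\|}\Big(\frac\pi2\sum_{(a,b)\in I}\xi_{ab}+\lambda N\Big).$$

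(b) Here $\lambda=1$ and $|I|+N=N^2$. Either $\pi R\|\underline w\|\ge\ln(N/2)$, or part (a) gives $\sum\xi_{ab}\ge2N/\pi$. This proves the bound on the objective. On the other hand, taking $\underline w=\underline0$, $\gamma=1$, and all unsupervised labels equal to $1$ gives objective value $C|I_L|$. ∎
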